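\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KKT}{\operatorname{KKT}}
\newcommand{\prog}{\operatorname{prog}}

\title{Near-Tight KKT Complexity of Newton-Based Bilevel Optimization\\ with a Convex Lower Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-based methods have recently been extended to bilevel problems whose lower level is convex but not strongly convex. Assuming that the computed and the exact regularized multipliers stay bounded, they reach a squared KKT residual $\epsilon$ in slightly more than $\epsilon^{-2}$ outer iterations. We determine the dimension-free oracle complexity of this task up to logarithmic factors. Suppose that both objectives have jointly Lipschitz gradients and Hessians, the upper-level objective is bounded below, and the initial point solves the lower-level problem. Then $O(\epsilon^{-3/2})$ evaluations of gradients and Hessians suffice, with no assumption on multipliers. Our main result is that $\widetilde\Omega(\epsilon^{-3/2})$ evaluations are necessary. This holds for randomized algorithms that see derivatives of every order, even when the lower-level variable is scalar and the upper-level objective is strongly convex in it. Joint smoothness of the Hessian rules out the direct embedding of a known hard function, so we construct a hierarchy of hard functions that oscillate in the lower-level variable at different frequencies. More generally, for Lipschitz derivatives up to order $p+1$ and lower-level modulus $0\le\mu\le1/4$, with the other constants normalized, the complexity is $\widetilde\Theta\bigl(\max\{\mu,\sqrt\epsilon\}^{-1/p}\epsilon^{-(p+1)/(2p)}\bigr)$.
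\end{abstract}

\section{Introduction}

Hyperparameter tuning and data reweighting select a parameter according to the quality of the model trained with it. Such tasks lead to the bilevel problem
\begin{equation}\label{eq:bo}
\min_{x\in\R^m,\ y\in\R^n} f(x,y)
\qquad\text{s.t.}\qquad
y\in\arg\min_{y'\in\R^n} g(x,y'),
\end{equation}
with upper-level (UL) objective $f$ and lower-level (LL) objective $g$. A strongly convex LL problem has a single solution $y^*(x)$, and one can descend along the gradient of $\Phi(x)=f(x,y^*(x))$ \cite{GW}. Under mere convexity the corresponding value function can be discontinuous, and finding its stationary points is intractable for standard methods \cite{CXZ}.

For convex $g(x,\cdot)$, the constraint in \eqref{eq:bo} is the equation $\nabla_2g(x,y)=0$. Progress can therefore be measured by the squared KKT residual
\begin{equation}\label{eq:kkt}
\KKT(x,y,u):=\|\nabla_1f-\nabla^2_{12}g\,u\|^2+\|\nabla_2f-\nabla^2_{22}g\,u\|^2+\|\nabla_2g\|^2,
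\end{equation}
with all derivatives taken at $(x,y)$. Liu et al.\ \cite{Liu} analyzed their method sl-BAMM in this measure, assuming that $f$ is strongly convex in $y$. Dong, Yang, Yao and Zhang \cite{Dong} added inexact Newton steps. In their most favorable case, this lowers the number of outer iterations from about $\epsilon^{-5/2}$ to about $\epsilon^{-2}$. These bounds on \eqref{eq:kkt} are conditional on the generated multipliers remaining bounded. Other approaches penalize $\nabla_2g$ \cite{MH}, constrain its norm \cite{ASFY}, or work with different stationarity measures \cite{XLC,LM,AIT}.

Quantitative lower bounds have mostly been developed for strongly convex LL problems. Chen, Ji and Zhang \cite{CJZ} use quadratic LL objectives to bound the cost of deterministic methods based on gradients and Hessian-vector products. Stochastic first-order oracles are treated in \cite{PY,Wu}. These results do not cover methods that evaluate entire Hessians exactly.

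\subsection{Motivation and Contributions}

The improvement in \cite{Dong} comes from using curvature, which leaves the following question.

\begin{center}
\textit{How fast can any Newton-based method reduce the KKT residual\\ when the lower-level problem is only convex?}
\end{center}

There is good reason to hope for a better rate than in general equality-constrained optimization. The constraint $\nabla_2g=0$ is monotone in $y$, and it is the derivative of a function with a Lipschitz Hessian. To see the effect, take $n=1$, $f=\frac12(y-1)^2$ and $g=\sigma y^2+y\,h(x)$, with $\sigma=\sqrt\epsilon$ and $|h|\le\sigma/2$. The multiplier has size $1/\sigma$, so the task is to find $x$ with $\|\nabla h(x)\|=O(\epsilon)$. If $h$ only has a Lipschitz gradient, this takes $\epsilon^{-3/2}$ queries in the worst case \cite{CDHS}. However, a Lipschitz Hessian for $g$ forces one for $h$, and cubic regularization \cite{NP} then needs only $O(\epsilon^{-1})$ queries.

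Some of this gain in smoothness is present for every $g$. If $n=1$ and $\nabla^2g$ is $1$-Lipschitz, the averaged constraint
\begin{equation}\label{eq:avg}
x\longmapsto\frac1\lambda\int_y^{y+\lambda}\nabla_2g(x,t)\,dt=\frac{g(x,y+\lambda)-g(x,y)}{\lambda}
\end{equation}
has a $(2/\lambda)$-Lipschitz Hessian, which two queries reveal exactly. An algorithm thus has access to smoothed versions of the constraint at every scale $\lambda$. We show that this information improves the worst-case complexity by at most logarithmic factors. Our results are as follows.

\begin{enumerate}[label=(\roman*)]
\item Under the assumptions that \cite{Dong} places on $f$ and $g$ in the convex setting, every randomized algorithm needs $\widetilde\Omega(\epsilon^{-3/2})$ queries in the worst case (Theorem~\ref{thm:lower}). The oracle may return all derivatives. The hard instances have $n=1$ and large $m$.

\item A regularized Gauss--Newton method, started at an approximate LL solution, needs $O(\epsilon^{-3/2})$ queries. A matrix-free version needs $\widetilde O(\epsilon^{-7/4})$ Hessian- and Jacobian-vector products (Theorem~\ref{thm:upper}). No boundedness of iterates or multipliers is assumed.

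\item The two query bounds extend to Lipschitz derivatives up to any order $p+1\ge2$ and any LL modulus $\mu\in[0,1/4]$. With the remaining constants normalized, they agree up to logarithmic factors with
\begin{equation}\label{eq:rate}
\mathcal Q_p(\epsilon,\mu):=\max\{\mu,\sqrt\epsilon\}^{-1/p}\,\epsilon^{-(p+1)/(2p)} .
\end{equation}
\end{enumerate}

The lower bound is the main contribution. It uses the zero-chain and random-rotation framework of \cite{WS,CDHS}. A bounded sinusoidal signal also appears in the stochastic construction of \cite{Wu}. The new ingredient is the hierarchy of oscillating chains in Section~\ref{sec:chain}. The upper bound adapts established penalty and composite techniques \cite{CGT,BGMST,DP,EN}, and we claim no novelty for that technique. The exponent $3/2$ also occurs in the upper bound of \cite{ASFY}, for a related measure under different assumptions.

\subsection{Notation}

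We write $z=(x,y)$. Subscripts $1$ and $2$ indicate differentiation in $x$ and $y$, and $\nabla^r$ is the full derivative of order $r$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for tensors. The sum of the absolute values of all entries is $\|\cdot\|_1$, which dominates the operator and Frobenius norms. A tilde on $O$, $\Omega$ or $\Theta$ hides a power of $\log(1/\epsilon)$ that depends only on $p$.

\subsection{Organization}

Section~\ref{sec:method} gives the assumptions and the method, and Section~\ref{sec:analysis} states the complexity bounds. Section~\ref{sec:chain} constructs the hard function, and Section~\ref{sec:end} lists what remains open. Appendix~\ref{app} contains the proofs.

\section{A Newton-Based Method without Bounded Multipliers}\label{sec:method}

\subsection{Setting}

Fix an integer $p\ge1$.

\begin{assumption}\label{as:smooth}
The derivatives of $f$ and $g$ of orders $1,\dots,p+1$ are $L$-Lipschitz in $(x,y)$, and $f\ge f_0$ for some $f_0\in\R$.
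\end{assumption}

\begin{assumption}\label{as:convex}
There is $\mu\ge0$ with $\nabla_{22}^2g\succeq\mu I$ everywhere.
\end{assumption}

\begin{assumption}\label{as:upper}
For some $\mu_f,C_f>0$, the function $f(x,\cdot)$ is $\mu_f$-strongly convex for every $x$, and $\|\nabla_1f\|\le C_f$ everywhere.
\end{assumption}

For $p=1$ and $\mu=0$, these are the conditions on $f$ and $g$ in \cite[Theorem~3.2]{Dong}. Our method does not need Assumption~\ref{as:upper}. We include it because the lower bound holds even under it.

Let $c(z):=\nabla_2g(z)$, with Jacobian $c'(z)\in\R^{n\times(m+n)}$. Then
\[
\KKT(z,u)=\|\nabla f(z)-c'(z)^\top u\|^2+\|c(z)\|^2 .
\]
As in \cite{Liu,Dong}, the pair $(z,u)$ is \emph{$\epsilon$-stationary} if $\KKT(z,u)\le\epsilon$.

\subsection{Algorithm Design}

Let $\Delta>0$ be an upper bound on $f(z^0)-f_0$. Set
\begin{equation}\label{eq:param}
\delta:=\frac{\sqrt\epsilon}{4},\qquad
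B:=\min\Bigl\{\frac\Delta\delta,\ \frac{2(\sqrt{6L\Delta}+\delta)}{\mu}\Bigr\},\qquad
\beta:=2L(1+B),
\end{equation}
where the second entry of the minimum is $+\infty$ if $\mu=0$. We penalize the constraint with
\[
\omega(t):=B\sqrt{\|t\|^2+\delta^2},\qquad t\in\R^n .
\]
This convex function satisfies $\|\nabla\omega\|\le B$ and $\|\nabla^2\omega\|\le B/\delta$. The multiplier is read off from $\nabla\omega$, so its size is controlled by construction.

Let $f_k(d)$ and $c_k(d)$ be the Taylor polynomials of degree $p$ of $f(z^k+d)$ and $c(z^k+d)$. Algorithm~\ref{alg} approximately minimizes
\[
M_k(d):=f_k(d)+\omega(c_k(d))+\beta\|d\|^{p+1}.
\]
This model is smooth and coercive, so an admissible step exists. For $p=1$ it is strongly convex, and the step uses only $\nabla f$, $\nabla_2g$, $\nabla^2_{12}g$ and $\nabla^2_{22}g$ at $z^k$.

\begin{algorithm}[h]
\caption{Regularized Newton-based penalty method}\label{alg}
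\begin{algorithmic}[1]
\STATE \textbf{Input:} $z^0$ and the parameters in \eqref{eq:param}.
\FOR{$k=0,1,\dots$}
\STATE Find $d^k$ with $M_k(d^k)\le M_k(0)$ and $\|\nabla M_k(d^k)\|\le\beta\|d^k\|^p$.
\STATE Set $z^{k+1}=z^k+d^k$ and $u^{k+1}=-\nabla\omega(c_k(d^k))$.
\STATE If $(p+3)\beta\|d^k\|^p\le\delta$, \textbf{return} $(z^{k+1},u^{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}\label{sec:analysis}

A \emph{query} at $z$ returns the values of $f$ and $g$ and all their derivatives that exist at $z$. Computation between queries is not counted. Algorithm~\ref{alg} makes one query per iteration.

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:smooth} and \ref{as:convex} hold, $0<\delta\le L$, $\|c(z^0)\|\le\delta$ and $f(z^0)-f_0\le\Delta$. Then Algorithm~\ref{alg} returns an $\epsilon$-stationary pair after at most
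\[
1+6\Delta\,\beta^{1/p}\Bigl(\frac{p+3}{\delta}\Bigr)^{(p+1)/p}
\]
iterations. For fixed $p,L,\Delta$ and $\mu,\epsilon\le1$, this number is $O(\mathcal Q_p(\epsilon,\mu))$. If $p=1$, each iteration can be carried out with $O\bigl(\sqrt{L/\delta}\,\log(2L/\delta)\bigr)$ products with $c'(z^k)$ and its transpose.
\end{theorem}

\begin{remark}\label{rem:init}
Suppose $g(x^0,\cdot)$ has a minimizer within distance $D$ of an initial guess. Gradient descent then reaches $\|c(z^0)\|\le\delta$ in $O(1+LD/\sqrt\epsilon)$ steps, which is a lower-order cost. It stays within distance $D$ of that minimizer, so $\Delta$ can be chosen independently of $\epsilon$. When $\mu=0$, this initialization is the only place where LL convexity is used.
\end{remark}

\subsection{Lower Bound}

\begin{definition}
The class $\mathcal P_p(\mu)$ consists of the pairs $(f,g)$, in any dimensions, that satisfy Assumptions~\ref{as:smooth}--\ref{as:upper} with $L=\mu_f=C_f=1$ and $f_0=0$, and for which $\nabla_2g(0,0)=0$ and $f(0,0)\le1$.
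\end{definition}

Theorem~\ref{thm:upper} applies to this class with $z^0=0$ and $\Delta=1$. Our main theorem shows that its query bound is optimal up to logarithmic factors.

\begin{theorem}\label{thm:lower}
For every integer $p\ge1$ there are $\epsilon_p,C_p>0$ with the following property. Given $0<\epsilon\le\epsilon_p$ and $0\le\mu\le1/4$, there is a dimension $m$ such that, for every randomized algorithm making at most
\[
\frac{\mathcal Q_p(\epsilon,\mu)}{\log^{C_p}(1/\epsilon)}
\]
queries, there is a $C^\infty$ pair $(f,g)\in\mathcal P_p(\mu)$ on $\R^m\times\R$ on which, with probability at least $3/4$, the output $\hat x$ satisfies
\[
\KKT(\hat x,y,u)>\epsilon\qquad\text{for all }y,u\in\R .
\]
\end{theorem}

Up to logarithmic factors, the complexity for $p=1$ is therefore $1/(\mu\epsilon)$ when $\mu\ge\sqrt\epsilon$, and $\epsilon^{-3/2}$ for every smaller $\mu$. By Remark~\ref{rem:init}, a convex LL problem is essentially no easier in this measure than a nonconvex one started at an LL stationary point.

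When $\mu>0$, the exact LL solution and multiplier give $\KKT=\|\nabla\Phi(x)\|^2$. Taking $p=1$ and $\mu=1/4$ in Theorem~\ref{thm:lower} yields the following statement.

\begin{corollary}\label{cor}
On $\mathcal P_1(1/4)$, finding $x$ with $\|\nabla\Phi(x)\|^2\le\epsilon$ with probability at least $1/2$ requires $\widetilde\Omega(1/\epsilon)$ queries, even with exact Hessians of $f$ and $g$.
\end{corollary}

In contrast, Lipschitz Hessians permit the rate $\widetilde O(\epsilon^{-3/4})$ in minimization \cite{NP} and in nonconvex--strongly-concave minimax problems \cite{LLC}. Newton-type UL updates for bilevel problems are studied in \cite{BLHZ,YLCL} under higher-order smoothness. Corollary~\ref{cor} shows that some such extra assumption is needed for a polynomial speedup.

Table~\ref{tab} compares the bounds in the convex setting. When $n$ is fixed, $n$ products assemble $c'(z)$, so the product count is also $\widetilde\Theta(\epsilon^{-3/2})$.

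\begin{table}[h]
\centering\small
\begin{tabular}{llcc}
\toprule
Result & Assumed bounded & Evaluation points & Products\\
\midrule
sl-BAMM \cite{Liu} & computed and exact multipliers & $\epsilon^{-5/2}$ & $\epsilon^{-5/2}$\\
Newton-based BAMM \cite{Dong} & iterates and computed multipliers & $\epsilon^{-4}$ & $\epsilon^{-9/2}$\\
Newton-based BAMM \cite{Dong} & computed and exact multipliers & $\epsilon^{-2}$ & $\epsilon^{-5/2}$\\
\midrule
Theorem~\ref{thm:upper} & nothing & $O(\epsilon^{-3/2})$ & $\widetilde O(\epsilon^{-7/4})$\\
Theorem~\ref{thm:lower} & nothing & $\widetilde\Omega(\epsilon^{-3/2})$ & $\widetilde\Omega(\epsilon^{-3/2})$\\
\bottomrule
\end{tabular}
\caption{Cost of reaching $\KKT\le\epsilon$ for $p=1$ and $\mu=0$. Products are Hessian- and Jacobian-vector products. The first three rows are taken from \cite{Dong} and hold with an arbitrarily small increase of the exponent. There, ``exact'' refers to the multipliers of the regularized LL problems. Theorem~\ref{thm:upper} uses the initialization of Remark~\ref{rem:init}.}\label{tab}
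\end{table}

\section{A Multiscale Hard Instance}\label{sec:chain}

The tolerance in \eqref{eq:kkt} leaves an algorithm free to choose $y$ in an interval. We therefore need a constraint that is hard in $x$ for \emph{every} value of $y$, although its averages \eqref{eq:avg} are smooth. The next lemma supplies one.

\begin{lemma}\label{lem:chain}
For every integer $q\ge3$ there is $\bar C_q>0$ such that the following holds. Let $T\ge10^6$ and $\Lambda_T:=(\log T)^{\bar C_q}$. There are a finite set $W$, a depth function $\tau:W\to\{1,2,\dots\}$, an integer $N\ge T/\Lambda_T$, and a bounded $C^\infty$ function $\Psi:\R^W\times\R\to\R$ with the properties below, where
\[
h:=\partial_y\Psi,\qquad \prog(\xi):=\max\bigl(\{0\}\cup\{\tau(w):|\xi_w|>1\}\bigr).
\]
\begin{enumerate}[label=(\alph*)]
\item We have $\Psi(0,\cdot)=0$, the function $\langle\xi,\nabla_\xi h(\xi,y)\rangle$ is bounded, and everywhere
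\[
\|\nabla\Psi\|_1\le\Lambda_TT,\qquad
\|\nabla^2\Psi\|_1\le\Lambda_TT^{1/4},\qquad
\|\nabla^r\Psi\|_1\le\Lambda_T\quad(3\le r\le q).
\]
\item If $t$ is an integer and $\prog(\xi)<t$, then $\Psi(\xi,y)$ is unchanged when all coordinates of depth greater than $t$ are set to zero.
\item If $\prog(\xi)<N$, then $\|\nabla_\xi h(\xi,y)\|\ge c_0:=5\cdot10^{-6}$ for every $y\in\R$.
\end{enumerate}
\end{lemma}

The function is a short chain of long steps. Each step begins in a flat region, where the next direction is invisible. That direction is revealed by traversing a finer chain, whose own steps are hidden in the same way.

Each chain is multiplied by a sinusoid in $y$. The finer the chain, the higher the frequency, so fine chains almost disappear from the averages \eqref{eq:avg}. We use three copies with different phases, so that one copy is effective at each $y$. Gates keep the total weight of the active copies small. We now give the formulas.

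\paragraph{Scales}
Let $A_0=T$. As long as $A_k\ge10^6$, define
\[
J_k:=2\lceil A_k^{1/8}\rceil,\qquad R_k:=A_k/J_k,\qquad A_{k+1}:=R_k/1000 .
\]
Let $K$ be the first index with $A_K<10^6$, and put $\lambda_k:=A_k^{3/4}$ for $0\le k\le K$. A chain at level $k$ will have $J_k$ steps of length about $R_k$ and frequency $1/\lambda_k$. For $k<K$ we have $J_k\le4A_k^{1/8}$, $A_k^{1/8}\ge4$ and $A_{k+1}\le A_k^{7/8}$. Consequently, the $\lambda_k$ decrease, and
\begin{equation}\label{eq:scales}
K\le1+8\log\log T,\qquad A_K\ge1,\qquad
1\le\lambda_k\le R_k,\quad \frac{J_k\lambda_k}{R_k}\le16\quad(k<K).
\end{equation}

\paragraph{Coordinates}
Form a forest with three roots at level $0$, having phases $0,1,2$. A node $v$ at level $k<K$ has children $(v,j,b)$, with step index $j\in\{1,\dots,J_k\}$ and phase $b\in\{0,1,2\}$. The nodes at level $K$ are leaves. Let $W$ be the set of non-root nodes. For a child $w$ of a node at level $k$, write $s_w:=\xi_w/R_k$.

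\paragraph{Gates}
Fix $C^\infty$ functions on $\R$ as follows.
\begin{itemize}
\item $0\le\varphi\le1$ and $|\varphi'|\le2$, with $\varphi=1$ on $[-2,2]$ and $\varphi(s)=0$ for $|s|\ge3$. Put $S(s):=\int_0^s\varphi$.
\item $U(0)=0$ and $0\le U'\le1$, with $U'(s)=1$ for $2\le|s|\le3$, and $U'(s)=0$ for $|s|\le1$ or $|s|\ge4$.
\item $0\le\Gamma\le1$ and $|\Gamma'|\le4$, with $\Gamma=0$ on $(-\infty,1/2]$ and $\Gamma=1$ on $[1,\infty)$.
\end{itemize}
Then $|S|,|U|\le3$. For a node $v$ at level $k<K$, define
\[
e_{v,j}:=\prod_{b=0}^2\varphi(s_{(v,j,b)}),\qquad
\chi_{v,j}:=e_{v,j}\prod_{i<j}(1-e_{v,i}),\qquad
\Gamma_v:=\Gamma\Bigl(\frac1{J_k}\sum_{j=1}^{J_k}(1-e_{v,j})\Bigr).
\]
Here $e_{v,j}$ indicates that step $j$ is unfinished, and $\chi_{v,j}$ selects the first unfinished step. Telescoping gives $\sum_j\chi_{v,j}\le1$. For a leaf, put $\Gamma_v:=1$. Finally, let $X_v:=1$ for a root and $X_{(v,j,b)}:=X_v\chi_{v,j}$.

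\paragraph{The function}
For a node $v$ at level $k=k(v)$ with phase $b(v)$, let
\begin{equation}\label{eq:F}
F_v(\xi):=R_k\sum_{w\text{ child of }v}U(s_w)+\frac{A_k}{100}\,\Gamma_v\,S(s_v).
\end{equation}
The first term is omitted for leaves and the second for roots. Once the chain of $v$ is finished, the second term creates a slope in the coordinate $\xi_v$, which belongs to the chain of its parent. Define
\begin{equation}\label{eq:Psi}
\Psi(\xi,y):=\sum_v\lambda_{k(v)}\sin\Bigl(\frac{y}{\lambda_{k(v)}}+\frac{2\pi b(v)}3\Bigr)X_v(\xi)F_v(\xi).
\end{equation}

\paragraph{Depths}
Put $N_K:=1$, $N_k:=(J_k/2)N_{k+1}$ and $N:=N_0$. Let $\tau_0(v):=0$ for roots. For a child $w=(v,j,b)$ of a node at level $k$, set
\[
\tau_0(w):=\tau_0(v)+(j-1)N_{k+1},\qquad \tau(w):=\tau_0(w)+N_{k+1}.
\]

\section{Concluding Remarks}\label{sec:end}

For a convex LL problem, jointly Lipschitz gradients and Hessians, a UL objective bounded below and a feasible start, the optimal dimension-free exponent for the squared KKT residual is $3/2$. Reaching it requires no bound on multipliers. It cannot be lowered by randomization, by higher derivatives, or by strong convexity of the UL objective in $y$.

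Two questions remain open. First, our construction loses a constant factor at each of $O(\log\log(1/\epsilon))$ levels, and we do not know whether the resulting logarithmic gap can be removed. Second, for matrix-free methods with large $n$, our bounds only place the optimal exponent in $[3/2,7/4]$.

\appendix

\section{Proofs of the Theorems and the Auxiliary Lemma}\label{app}

\subsection{Analysis of the Newton-Based Method}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $P(z):=f(z)+\omega(c(z))$, so that $M_k(0)=P(z^k)$. Since $B\delta\le\Delta$,
\[
P(z^0)-f_0\le\Delta+\sqrt2B\delta\le3\Delta .
\]
By Taylor's theorem, $f_k(d)$ and $c_k(d)$ approximate $f(z^k+d)$ and $c(z^k+d)$ within $L\|d\|^{p+1}$. The errors of their first derivatives are at most $L\|d\|^p$. As $\omega$ is $B$-Lipschitz,
\begin{equation}\label{eq:descent}
P(z^{k+1})\le M_k(d^k)-\beta\|d^k\|^{p+1}+L(1+B)\|d^k\|^{p+1}
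\le P(z^k)-\frac\beta2\|d^k\|^{p+1}.
\end{equation}
Every nonterminal step is longer than $\bar r:=(\delta/((p+3)\beta))^{1/p}$. Since $P\ge f_0$, there are at most $6\Delta/(\beta\bar r^{p+1})$ such steps. This is the stated iteration bound.

Let $(z,u)$ be the output and $d=d^k$ the last step. We have
\[
\nabla M_k(d)=\nabla f_k(d)-c_k'(d)^\top u+(p+1)\beta\|d\|^{p-1}d .
\]
Using $\|u\|\le B$, the Taylor bounds and the stopping test, we obtain
\begin{equation}\label{eq:dual}
\|\nabla f(z)-c'(z)^\top u\|\le\bigl(\beta+(p+1)\beta+L(1+B)\bigr)\|d\|^p\le\delta .
\end{equation}

It remains to bound $c(z)$. By \eqref{eq:descent}, $P(z)-f_0\le3\Delta$. If $B=\Delta/\delta$, this gives $\|c(z)\|\le3\delta$.

Otherwise $\mu>0$ and $B=2(\sqrt{6L\Delta}+\delta)/\mu$. Smoothness and the lower bound on $f$ give $\|\nabla f(z)\|^2\le2L(f(z)-f_0)\le6L\Delta$. The $y$-component of \eqref{eq:dual} then yields
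\[
\mu\|u\|\le\|\nabla^2_{22}g(z)u\|\le\sqrt{6L\Delta}+\delta=\mu B/2 .
\]
Since $\|u\|=B\|c_k(d)\|/\sqrt{\|c_k(d)\|^2+\delta^2}$, it follows that $\|c_k(d)\|\le\delta$. Moreover, $\bar r\le1$ and $L\bar r^p\le\delta$, so $\|c(z)\|\le2\delta$. In both cases $\KKT(z,u)\le10\delta^2\le\epsilon$.

Now let $p=1$. The model $M_k$ is $2\beta$-strongly convex. Since $\|c'\|\le L$, its gradient is $2\beta Q$-Lipschitz with $Q:=1+L/\delta$. Let $d^*$ be its minimizer. Nesterov's accelerated method \cite[Section~2.2]{Nes}, started at $0$, satisfies $\|d_j-d^*\|^2\le(1+Q)e^{-j/\sqrt Q}\|d^*\|^2$. After $O(\sqrt Q\log Q)$ steps we therefore have $\|d_j-d^*\|\le\|d^*\|/(4Q)$. Then
\[
\|\nabla M_k(d_j)\|\le\frac\beta2\|d^*\|\le\beta\|d_j\|,\qquad
M_k(d_j)\le M_k(d^*)+\beta\|d^*\|^2\le M_k(0),
\]
so $d_j$ is admissible. Each gradient of $M_k$ costs one product with $c'(z^k)$ and one with its transpose.
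\end{proof}

\subsection{Properties of the Multiscale Chain}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We use the construction of Section~\ref{sec:chain}. The letter $C$ denotes constants that depend only on $q$. By \eqref{eq:scales}, any factor $C^{K+1}$ is at most $\Lambda_T$ once $\bar C_q$ is large enough. Since $J_k=A_k/(1000A_{k+1})$,
\[
N=\prod_{k<K}\frac{J_k}2=\frac{T}{2000^KA_K}\ge\frac T{\Lambda_T}.
\]

\paragraph{Part (a)}
Each $F_v$ vanishes at $0$, so $\Psi(0,\cdot)=0$. To estimate derivatives, fix a point and define, for smooth $H$ and $\lambda>0$,
\[
[H]_\lambda:=\sum_{|\alpha|\le q}\frac{\lambda^{|\alpha|}}{\alpha!}\,|\partial^\alpha H| ,
\]
where $\alpha$ ranges over multi-indices in $(\xi,y)$ and the derivatives are taken at that point. This quantity is subadditive and nondecreasing in $\lambda$. By the Leibniz rule it is submultiplicative. Expanding $\Gamma$ to order $q$ at the value of $H$ also shows that a bound on $[H]_\lambda$ gives a bound on $[\Gamma\circ H]_\lambda$ that does not depend on the dimension.

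Let $v$ be at level $k<K$, and let $\lambda\le\lambda_k$. The function $e_{v,j}$ is a fixed smooth function of three variables $\xi_w/R_k$, and $\lambda_k\le R_k$. With $\eta:=C\lambda_k/R_k$, we thus have
\[
[e_{v,j}]_\lambda\le e_{v,j}+\eta,\qquad [1-e_{v,j}]_\lambda\le1-e_{v,j}+\eta .
\]
Define $E_{J_k+1}:=0$ and $E_j:=(e_{v,j}+\eta)+(1-e_{v,j}+\eta)E_{j+1}$. Then $E_j\le(1+2\eta)\max\{1,E_{j+1}\}$. Submultiplicativity and \eqref{eq:scales} give
\[
\sum_j[\chi_{v,j}]_\lambda\le E_1\le(1+2\eta)^{J_k}\le C .
\]
The $\lambda_k$ decrease, so we may apply this bound at every ancestor level. For $0\le k\le K$ we obtain
\begin{equation}\label{eq:X}
\sum_{v:\,k(v)=k}[X_v]_{\lambda_k}\le C^{k+1}.
\end{equation}

Next, $[F_v]_{\lambda_k}\le CA_k$ for $v$ at level $k$. Indeed, the first term of \eqref{eq:F} has $3J_k$ summands, each contributing at most $CR_k$. In the second term, $[\Gamma_v]_{\lambda_k}\le C$ because the argument of $\Gamma$ is an average of the functions $1-e_{v,j}$. Also $[S(s_v)]_{\lambda_k}\le C$ because $\lambda_k\le R_{k-1}$.

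Let $\Psi_k$ be the part of \eqref{eq:Psi} at level $k$. By \eqref{eq:X}, $[\Psi_k]_{\lambda_k}\le C^{k+1}\lambda_kA_k$. Hence, for $0\le r\le q$,
\[
\|\nabla^r\Psi_k\|_1\le r!\,\lambda_k^{-r}[\Psi_k]_{\lambda_k}\le C^{k+1}A_k^{(7-3r)/4}.
\]
Since $1\le A_k\le T$, summing over $k$ proves the derivative bounds and the boundedness of $\Psi$.

Finally, $\nabla_\xi h$ is bounded, and $\partial h/\partial\xi_w=0$ whenever $|s_w|\ge4$. Therefore $\langle\xi,\nabla_\xi h\rangle$ is bounded.

\paragraph{Part (b)}
We first show that, for $w\in W$,
\begin{equation}\label{eq:visible}
X_w(\xi)\,\Gamma_w(\xi)\ne0\quad\Longrightarrow\quad\tau(w)\le\prog(\xi)+1 .
\end{equation}
If $v$ is at level $k$ and $e_{v,j}<1$, some child $(v,j,b)$ has $|\xi_{(v,j,b)}|>2R_k>1$. In that case
\begin{equation}\label{eq:active}
\prog(\xi)\ge\tau_0(v)+jN_{k+1}.
\end{equation}

Suppose $w$ is at level $k<K$ and $\Gamma_w\ne0$. More than half of the numbers $e_{w,j}$ are then below $1$, including one with $j>J_k/2$. By \eqref{eq:active}, $\prog(\xi)\ge\tau_0(w)+N_k=\tau(w)$.

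Suppose instead that $w$ is a leaf and $X_w\ne0$. Then $\tau(w)=\tau_0(w)+1$, and we may assume $\tau_0(w)>0$. Let $w'=(v,j,b)$ be the last node with $j>1$ on the path from the root to $w$, so that $\tau_0(w')=\tau_0(w)$. Since $X_w\ne0$, we have $\chi_{v,j}\ne0$ and hence $e_{v,j-1}<1$. By \eqref{eq:active}, $\prog(\xi)\ge\tau_0(w')=\tau(w)-1$. This proves \eqref{eq:visible}.

Now let $\prog(\xi)<t$. Every $w$ with $\tau(w)>t$ has $|s_w|\le1$, so $U(s_w)=U(0)$ and $\varphi(s_w)=\varphi(0)$. Setting these coordinates to zero changes no gate and no $U$-term. Their only other occurrence is in the products $X_w\Gamma_wS(s_w)$, and these vanish by \eqref{eq:visible}.

\paragraph{Part (c)}
Fix $(\xi,y)$ with $\prog(\xi)<N$. Put $a_v:=\cos(y/\lambda_{k(v)}+2\pi b(v)/3)$, and call $v$ \emph{positive} if $a_v\ge1/2$. Among any three nodes at the same level with different phases, at least one is positive. Define recursively
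\[
h_v:=a_vF_v+\sum_j\chi_{v,j}\sum_{b=0}^2h_{(v,j,b)},
\]
where the sum is empty for leaves. Then $h$ is the sum of $h_v$ over the roots. At level $k$ we have $|F_v|\le10A_k$. Since $\sum_j\chi_{v,j}\le1$ and $33A_{k+1}\le A_k$, induction from the leaves gives
\begin{equation}\label{eq:size}
|h_v|\le11A_{k(v)} .
\end{equation}

Let $w=(v,j,b)$, with $v$ at level $k$. The function $h$ depends on $\xi_w$ only through the term $X_vh_v$, and $X_v$ does not depend on $\xi_w$. If $X_v(\xi)=1$, then
\begin{equation}\label{eq:force}
\frac{\partial h}{\partial\xi_w}
=a_v\Bigl(U'(s_w)+\frac{J_k}{100}S(s_v)\frac{\partial\Gamma_v}{\partial s_w}\Bigr)
+10^{-5}a_w\chi_{v,j}\Gamma_w\varphi(s_w)
+\frac1{R_k}\sum_i\frac{\partial\chi_{v,i}}{\partial s_w}\sum_{b'=0}^2h_{(v,i,b')},
\end{equation}
where the term containing $S(s_v)$ is absent if $v$ is a root.

We record two estimates. First, $|\partial\Gamma_v/\partial s_w|\le8/J_k$, so the second term in the parentheses has absolute value at most $0.24$. Second, regard $\chi_{v,i}$ as a polynomial in the variables $e_{v,1},e_{v,2},\dots$. Its derivative in $e_{v,j}$ is zero for $i<j$ and lies in $[0,1]$ for $i=j$. For $i>j$, the absolute values of these derivatives sum to at most $1$, by telescoping. Hence $\sum_i|\partial\chi_{v,i}/\partial s_w|\le4$. By \eqref{eq:size}, the last term of \eqref{eq:force} has absolute value at most $132A_{k+1}/R_k=0.132$.

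We now descend the forest from a positive root. The current node $v$ will always be positive and satisfy $X_v(\xi)=1$. There are three cases.

\emph{Case 1: some child $w$ of $v$ has $2\le|s_w|\le3$.} Then $U'(s_w)=1$, and \eqref{eq:force} gives
\[
\frac{\partial h}{\partial\xi_w}\ge\tfrac12(1-0.24)-10^{-5}-0.132>c_0 .
\]

\emph{Case 2: Case~1 fails and some $e_{v,j}$ is nonzero.} All the $e_{v,i}$ now belong to $\{0,1\}$. Take the least $j$ with $e_{v,j}=1$, and move to a positive child $w=(v,j,b)$. It satisfies $\chi_{v,j}=1$, $X_w=1$ and $|s_w|<2$.

\emph{Case 3: Cases~1 and 2 fail.} Then $v$ is a leaf or all $e_{v,j}$ vanish, so $\Gamma_v=1$. The node $v$ is not a root, since otherwise \eqref{eq:active} would give $\prog(\xi)\ge J_0N_1=2N$. It was therefore reached through Case~2 from a positive parent $v'$. Apply \eqref{eq:force} to the parent $v'$ and its child $v$. As $|s_v|<2$, we have $\varphi(s_v)=1$ and $\varphi'(s_v)=0$, so all derivatives of gates in that formula vanish. Thus
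\[
\frac{\partial h}{\partial\xi_v}=a_{v'}U'(s_v)+10^{-5}a_v\ge c_0 .
\]

The descent ends in Case~1 or Case~3 after at most $K$ moves, which proves (c).
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Throughout, $\epsilon$ is small enough in terms of $p$ alone.

\paragraph{Step 1: scaling}
Put $q:=p+2$ and
\[
\sigma:=\max\{\mu,\sqrt\epsilon\},\qquad
\Lambda:=\bigl(2\log(1/\epsilon)\bigr)^{\bar C_q},\qquad
\ell:=\Bigl(\frac{200\Lambda\sigma\sqrt\epsilon}{c_0}\Bigr)^{1/p},\qquad
T:=\frac{\sigma}{\ell^{p+1}} .
\]
Then $T=(c_0/(200\Lambda))^{(p+1)/p}\mathcal Q_p(\epsilon,\mu)$. For small $\epsilon$ we have $\sigma\le1/4$, $\ell\le1$ and $10^6\le T\le\epsilon^{-3/2}$. In particular $\Lambda_T\le\Lambda$, and
\begin{equation}\label{eq:convex}
\ell^pT^{1/4}\le\frac{200\Lambda\,\epsilon^{1/8}}{c_0}\,\sigma\le\sigma .
\end{equation}
Take $\Psi,W,\tau,N$ from Lemma~\ref{lem:chain}. For a suitable $C_p$ we have $N-1\ge\mathcal Q_p(\epsilon,\mu)/\log^{C_p}(1/\epsilon)$. It therefore suffices to treat algorithms with $N-1$ queries.

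For a matrix $V$ with orthonormal columns $V_w\in\R^m$, $w\in W$, let
\[
G(x,y):=\frac{\ell^{p+2}}{2\Lambda}\,\Psi\Bigl(\frac{V^\top x}\ell,\frac y\ell\Bigr).
\]
This function is bounded. Lemma~\ref{lem:chain} and \eqref{eq:convex} give
\begin{gather}
|\partial_yG|\le\frac\sigma2,\qquad \|\nabla^2G\|\le\frac\sigma2,\qquad \|\nabla^rG\|\le\frac12\quad(3\le r\le p+2),\label{eq:G1}\\
\|\nabla_x\partial_yG(x,y)\|\ge100\,\sigma\sqrt\epsilon\qquad\text{whenever }\prog(V^\top x/\ell)<N.\label{eq:G2}
\end{gather}

\paragraph{Step 2: the instance}
Fix a $C^\infty$ function $\zeta$ with $\zeta=0$ on $(-\infty,1]$, $0\le\zeta'\le1$, and $\zeta'=1$ on $[2,\infty)$. For a radius $\rho$ to be chosen, set $\psi(x):=\rho\,\zeta(\|x\|/\rho)$ and $\theta(x):=\varphi(\|x\|/\rho)$. Define
\begin{equation}\label{eq:instance}
f(x,y):=\tfrac12(y-1)^2+\psi(x),\qquad g(x,y):=\sigma y^2+\theta(x)G(x,y).
\end{equation}
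For $1\le r\le p+2$ we have $\|\nabla^r\theta\|=O(\rho^{-r})$ and $\|\nabla^r\psi\|=O(\rho^{1-r})$, uniformly in $m$. The function $G$ and its derivatives up to order $p+2$ are bounded uniformly in $m$ and $V$. By \eqref{eq:G1}, for large $\rho$ all derivatives of $f$ and $g$ of orders $2,\dots,p+2$ have norm at most $1$. Moreover,
\begin{equation}\label{eq:gyy}
\tfrac32\sigma\le\partial_y^2g\le\tfrac52\sigma .
\end{equation}
We also have $\partial_y^2f=1$, $\|\nabla_1f\|\le1$, $f\ge0$, $f(0,0)=1/2$ and $\partial_yg(0,0)=0$. Hence $(f,g)\in\mathcal P_p(\mu)$.

By Lemma~\ref{lem:chain}(a), $\langle x,\nabla_x\partial_yG\rangle$ is bounded uniformly in $m$ and $V$. Increasing $\rho$, independently of $m$ and $V$, we can therefore also ensure that
\begin{equation}\label{eq:radial}
\Bigl|\Bigl\langle\frac{x}{\|x\|},\nabla_x\partial_yg(x,y)\Bigr\rangle\Bigr|\le\frac{\sigma\sqrt\epsilon}2\qquad\text{for }\|x\|\ge\rho .
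\end{equation}

\paragraph{Step 3: location of the stationary points}
We claim that
\begin{equation}\label{eq:claim}
\KKT(x,y,u)\le\epsilon\quad\Longrightarrow\quad\|x\|<2\rho\ \text{ and }\ \prog(V^\top x/\ell)\ge N .
\end{equation}
Assume $\KKT(x,y,u)\le\epsilon$. The LL residual gives $|2\sigma y+\theta\,\partial_yG|\le\sqrt\epsilon\le\sigma$, so $|y|\le3/4$. The multiplier residual gives $|y-1-u\,\partial_y^2g|\le\sqrt\epsilon\le1/8$. With \eqref{eq:gyy}, this implies
\begin{equation}\label{eq:u}
\frac1{20\sigma}\le|u|\le\frac2\sigma .
\end{equation}

The remaining residual $r_x:=\nabla\psi(x)-u\nabla_x\partial_yg$ has norm at most $\sqrt\epsilon$. If $\|x\|\ge\rho$, its radial component, together with \eqref{eq:radial} and \eqref{eq:u}, shows that
\[
\|\nabla\psi(x)\|=\zeta'(\|x\|/\rho)\le2\sqrt\epsilon .
\]
This bound is trivial if $\|x\|<\rho$. Since $2\sqrt\epsilon<1$, it forces $\|x\|<2\rho$, so $\theta=1$ near $x$. If $\prog(V^\top x/\ell)<N$, then \eqref{eq:G2} and \eqref{eq:u} give $\|r_x\|\ge5\sqrt\epsilon-2\sqrt\epsilon$, a contradiction. This proves \eqref{eq:claim}.

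\paragraph{Step 4: hiding the coordinates}
Let
\[
m:=|W|+\bigl\lceil18\rho^2\ell^{-2}\log(8N|W|)\bigr\rceil ,
\]
and draw $V$ uniformly among the matrices with orthonormal columns. Fix the random seed of the algorithm, and regard its output as the $x$-part of an $N$th query.

Let $V^{(t)}$ be $V$ with the columns of depth greater than $t$ replaced by zero. Consider a simulated run in which the $t$th query $(x^t,y^t)$ is answered using \eqref{eq:instance} with $V^{(t)}$ in place of $V$. In this run, $x^t$ is a function of $V^{(t-1)}$.

Conditionally on $V^{(t-1)}$, each column $V_w$ with $\tau(w)\ge t$ is uniform on the unit sphere of a subspace of dimension at least $m-|W|$. A uniform unit vector in dimension $d$ has inner product at least $s$ in absolute value with a fixed unit vector with probability at most $2e^{-ds^2/2}$ \cite{Ball}. Therefore
\[
\Pr\bigl(\|x^t\|\le3\rho\text{ and }|\langle V_w,x^t\rangle|\ge\ell\bigr)
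\le2\exp\Bigl(-\frac{(m-|W|)\ell^2}{18\rho^2}\Bigr)\le\frac1{4N|W|}.
\]
By a union bound, the following holds with probability at least $3/4$, simultaneously for all $t\le N$:
\begin{equation}\label{eq:good}
\|x^t\|>3\rho,\qquad\text{or}\qquad|\langle V_w,x^t\rangle|<\ell\ \text{ for all }w\text{ with }\tau(w)\ge t .
\end{equation}

On this event the simulated answers are the true answers. In the first alternative, $\theta$ vanishes near $x^t$. In the second, $\prog(V^\top x/\ell)<t$ for all $x$ near $x^t$, so Lemma~\ref{lem:chain}(b) shows that the instances built from $V$ and $V^{(t)}$ coincide near the query. By induction, the true run equals the simulated run.

By \eqref{eq:good} with $t=N$, the output satisfies $\|\hat x\|>3\rho$ or $\prog(V^\top\hat x/\ell)<N$. By \eqref{eq:claim}, $\KKT(\hat x,y,u)>\epsilon$ for all $y,u$. This happens with probability at least $3/4$ over $V$ for every seed. Averaging gives a fixed $V$ for which it happens with probability at least $3/4$ over the seed.
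\end{proof}

\begin{remark}
The default matrix norm in \cite{Dong} is the Frobenius norm. For $p=1$, Theorem~\ref{thm:lower} also holds when the Hessians must be $1$-Lipschitz in that norm. The bounds on $G$ carry over, because $\|\cdot\|_1$ dominates the Frobenius norm and $V$ preserves the latter. The Frobenius norms of $\nabla^2\theta$, $\nabla^3\theta$ and $\nabla^3\psi$ are $O(\sqrt m/\rho^2)$. For fixed $\epsilon$ and $\mu$ we have $m=O(\rho^2)$, so these norms tend to zero as $\rho$ grows.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ASFY} N.~Abolfazli, S.~Sharifi, M.~Fazlyab and E.~Yazdandoost Hamedani. Perturbed gradient descent via convex quadratic approximation for nonconvex bilevel optimization. Preprint, 2025.
\bibitem{AIT} J.~H.~Alcantara, M.~Inoue and A.~Takeda. Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736, 2026.
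\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.
\bibitem{BLHZ} J.~Bi, J.~Li, M.~Hong and S.~Zhang. On second-order methods for bilevel optimization. arXiv:2606.20534, 2026.
\bibitem{BGMST} E.~G.~Birgin, J.~L.~Gardenghi, J.~M.~Mart\'inez, S.~A.~Santos and Ph.~L.~Toint. Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{CDHS} Y.~Carmon, J.~C.~Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{CGT} C.~Cartis, N.~I.~M.~Gould and Ph.~L.~Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. \emph{SIAM J. Optim.} 21, 2011.
\bibitem{CJZ} L.~Chen, K.~Ji and J.~Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
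\bibitem{CXZ} L.~Chen, J.~Xu and J.~Zhang. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. \emph{COLT}, 2024.
\bibitem{Dong} Y.~Dong, J.~Yang, W.~Yao and J.~Zhang. Newton-based methods for bilevel optimization beyond lower-level strong convexity. arXiv:2610.26839, 2026.
\bibitem{DP} D.~Drusvyatskiy and C.~Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.} 178, 2019.
\bibitem{EN} L.~El Bourkhissi and I.~Necoara. Complexity of linearized quadratic penalty for optimization with nonlinear equality constraints. arXiv:2402.15639, 2024.
\bibitem{GW} S.~Ghadimi and M.~Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
\bibitem{Liu} R.~Liu, Y.~Liu, W.~Yao, S.~Zeng and J.~Zhang. Averaged method of multipliers for bi-level optimization without lower-level strong convexity. \emph{ICML}, 2023.
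\bibitem{LM} Z.~Lu and S.~Mei. First-order penalty methods for bilevel optimization. arXiv:2301.01716, 2023.
\bibitem{LLC} L.~Luo, Y.~Li and C.~Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. \emph{NeurIPS}, 2022.
\bibitem{MH} A.~Mehra and J.~Hamm. Penalty method for inversion-free deep bilevel optimization. \emph{ACML}, 2021.
\bibitem{Nes} Yu.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{NP} Yu.~Nesterov and B.~T.~Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108, 2006.
\bibitem{PY} L.~Pan and J.~Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. The minimax cost of smoothness in fully first-order stochastic bilevel optimization. arXiv:2610.03638, 2026.
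\bibitem{XLC} Q.~Xiao, S.~Lu and T.~Chen. A generalized alternating method for bilevel learning under the Polyak--{\L}ojasiewicz condition. \emph{NeurIPS}, 2023.
\bibitem{YLCL} S.~Yang, C.~Liu, L.~Chen and J.~C.~S.~Lui. Second-order bilevel optimization with accelerated convergence rates. arXiv:2605.06431, 2026.
\end{thebibliography}

\end{document}
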